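# Paired Dyna-Q: With a Simulator and Logs That Cover the Near-Optimal Policies, Q-Learning Reduces to Online Learning of Q*

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dyna-style recommenders train a Q-function on logged and simulated interactions, in the hope that the simulator removes the instability of off-policy Q-learning. One would like this to work whenever the optimal value function $Q^*$ is representable and the good policies appear in the log. Existing efficient methods need considerably more, such as Bellman completeness or a model of the importance weights.

We propose **Paired Dyna-Q**, which balances every upward update at a logged pair against a downward update on a simulated continuation. We prove that the regret of any online learner against $Q^*$ then bounds the average suboptimality of its greedy policies. The result needs a simulator with resets and a log that covers the policies whose recommendations are all within $g$ of optimal. If the optimal item wins by a margin $g$, only one policy has to be covered. With an exact simulator, and $Q^*$ either linear with bounded norm or representable by a wide two-layer network near its initialization, projected Q-learning steps find an $\varepsilon$-optimal policy in polynomial time. The numbers of logged pairs and simulator calls do not depend on the numbers of states, items or features. If logged sessions cover all policies, a supervised learning oracle suffices for any class that contains $Q^*$ and has small Rademacher complexity. A learned simulator adds little error if it is accurate on the log and not optimistic elsewhere. We also show that $\Omega(1/g^2)$ logged pairs or simulator calls are necessary.

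**CCS CONCEPTS:** • Theory of computation → Sequential decision making; • Information systems → Recommender systems.

**KEYWORDS:** Dyna-Q, Deadly Triad, Customer Simulator, Offline Policy Learning, Realizability

## 1 INTRODUCTION

An interactive recommender cannot be trained by trial and error on real customers, so it is usually built from logged sessions. The log can be used directly, to fit a value function, or indirectly, to fit a simulator in which a policy is then planned.

Each route is provably hard when all we know is that our function class contains $Q^*$. From a log alone, the required number of samples grows with the number of states, even if the log covers every policy [7]. From an exact simulator alone, planning with a linear $Q^*$ takes exponentially many queries when there are many actions [22], and is NP-hard when there are few [11]. Q-learning has the further problem known as the *Deadly Triad*: bootstrapping with function approximation on off-policy data can diverge [2].

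Pseudo Dyna-Q, by Zou et al. [26], follows Dyna [20] in combining the two routes. It trains a neural Q-function on a mixture of logged and simulated transitions, and its authors argue that this breaks the Deadly Triad. Their evidence is experimental, and their theorem concerns the error of the simulator. This leaves the main question open. *Do a log and a simulator together allow Q-learning to find a near-optimal policy efficiently, when only $Q^*$ is representable?*

We show that they do, provided the updates are selected in a particular way. A fixed mixture can settle on a worthless policy (Section 5.1). Our rule raises the value of a logged pair whose temporal difference (TD) error is positive. It then follows the greedy policy in the simulator and lowers the value of the first pair whose TD error is negative. Either update alone may move away from $Q^*$, but in expectation their sum moves toward it. A third, smaller update is taken from a simulated session that stops before it can do harm outside the covered region.

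Our contributions are as follows:

- We reduce policy learning to online linear optimization against $Q^*$, given a simulator and coverage of the near-optimal policies (Theorem 3.1). No Bellman completeness, density-ratio class or logging probabilities are used.
- With an exact simulator, we obtain polynomial-time Q-learning for norm-bounded linear functions and wide two-layer networks. To our knowledge, no efficient algorithm of any kind was known under these assumptions, even in the linear case. We also treat general classes and learned simulators (Section 4).
- We prove that covering the optimal policy is not enough for a dimension-free guarantee without a margin. Our dependence on the margin is optimal when TD errors can be computed exactly (Theorem 5.1).

## 2 PRELIMINARIES

**Interactive recommendation.** States form a countable set and items a finite set. At a pair $x=(s,i)$, the environment draws a reward $r\in[0,1]$ and a next state $s'$ from $P(x)$. The state $\bot$ means that the customer has left, and every function is zero at $\bot$. A discount factor can be absorbed into the probability of leaving. Sessions start from $s_0\sim p_0$, which we can sample, and end within $H$ recommendations from any pair.

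Policies may be randomized and depend on the history. Let $J(\pi)$ be the expected total reward of $\pi$, and $d^\pi(x)$ its expected number of visits to $x$. Write $d^\pi(f)=\sum_x d^\pi(x)f(x)$, and likewise for other measures. For a function $Q$, let $V_Q(s)=\max_iQ(s,i)$ and let $\pi_Q$ be its greedy policy, with ties broken by a fixed rule.

We normalize so that $Q^*\in[0,1]$. Let $\pi^*$ be a deterministic policy that is greedy for $Q^*$, and put
$$V^*=V_{Q^*},\qquad J^*=J(\pi^*),\qquad \operatorname{gap}(s,i)=V^*(s)-Q^*(s,i).$$
Finally, $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

**Offline learning task.** The log supplies independent pairs from an unknown distribution $\mu$. We call it a *session log* if $\mu$ is the law of the pair at a uniformly random step among $0,\dots,H-1$ of a session run by some logging policy. That draw is $\bot$ if the session has already ended.

Let $\mathcal G$ be a set of pairs that contains every $(s,\pi^*(s))$. A *$\mathcal G$-policy* uses only pairs in $\mathcal G$. The algorithm does not need to know $\mathcal G$.

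**Assumption 1 (coverage).** There are $K\ge1$ and $\zeta\ge0$ such that $d^\pi(f)\le K\mu(f)+\zeta$ for every $\mathcal G$-policy $\pi$ and every $f$ with values in $[0,1]$.

The usual concentrability coefficient $C$ corresponds to $K=CH$ and $\zeta=0$. A $\chi^2$ condition of the kind used in [26] also suffices. If $\sum_xd^\pi(x)^2/\mu(x)\le X$ for all $\mathcal G$-policies, the assumption holds for every $K\ge 1$ with $\zeta=X/(4K)$, because $(w-K)_+\le w^2/(4K)$.

Call a state *$g$-ambiguous* if it has an item $i$ with $(s,i)\notin\mathcal G$ and $\operatorname{gap}(s,i)<g$. Let $\omega(g)$ be the supremum, over $\mathcal G$-policies, of the probability of visiting such a state. Table 1 lists three choices of $\mathcal G$.

*Table 1: Coverage regimes.*

| $\mathcal G$ | The log must cover | Ambiguity |
|---|---|---|
| all pairs | all policies | $\omega\equiv0$ |
| pairs with gap below $g$ | only policies that are $gH$-optimal | $\omega(g)=0$ |
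| the pairs $(s,\pi^*(s))$ | only $\pi^*$ | $\omega(g)=0$ if $\pi^*$ wins by at least $g$ on the states it visits |

In the last row, $\omega(g)\to0$ as $g\to0$ whenever the optimal item is unique on those states.

## 3 POLICY LEARNING FOR RECOMMENDER VIA PAIRED DYNA-Q

The agent has two modules:

- *A world model* $M$, which samples an outcome $(r,s')$ at any pair that has been logged or simulated. Its rewards also lie in $[0,1]$, and its sessions also end within $H$ steps.
- *An online learner*, which proposes functions $Q_1,Q_2,\dots$ with $|Q_t|\le B$, where $B\ge1$, and receives a linear loss after each proposal.

### 3.1 The World Model

**3.1.1 The Error Functions.** Let $e(x)$ be the total variation distance between $M(x)$ and $P(x)$, and let
$$b(x)=\mathbb E_{M}[r+V^*(s')\mid x]-Q^*(x).$$
Since $r+V^*(s')\in[0,2]$, we have $|b|\le2e$. We measure the world model by two numbers:
$$\eta=K\mu(e)+\zeta,\qquad \beta=\sup\ \mathbb E_M^\pi\sum_j b_+(x_j).\tag{1}$$
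The supremum is over policies $\pi$ and over the two starts $x_0\sim\mu$ and $s_0\sim p_0$. Thus $\eta$ charges errors on the log, and $\beta$ charges only optimistic errors. If $M=P$, then $\beta=0$ and $\eta=\zeta$.

**3.1.2 TD Errors.** The TD error of $Q$ in the world model is
$$\delta(x)=\mathbb E_M[r+V_Q(s')\mid x]-Q(x).$$
At each pair $x_j$ of a rollout we form an unbiased estimate $\hat\delta_j$ whose conditional mean absolute error is at most $\nu$. The rollout then continues with an independent draw.

Averaging $k$ draws gives $\nu\le2B/\sqrt k$. If the model outputs the probabilities of a few kinds of feedback, as in [26], then $\delta$ is a short sum and $\nu=0$.

### 3.2 Policy Learning

Each round selects three pairs, any of which may be $\bot$.

> **Algorithm 1: The training of Paired Dyna-Q.**
>
> **Input:** the log, $M$, an online learner, $K$, a budget $\rho\in(0,B]$, and $n$.
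>
> **for** $t=1,\dots,n$ **do**
>
> 1. Receive $Q_t$. The rollouts below run in $M$ and are greedy for $Q_t$.
> 2. *A logged pair and its partner.* Take a fresh logged pair $x_0$. If $\hat\delta_0\le0$, set $x^+=x^-=\bot$. Otherwise set $x^+=x_0$, roll out from $x_0$, and let $x^-$ be the first pair with $\hat\delta_j<0$, or $\bot$ if there is none.
> 3. *A simulated customer.* Draw $m$ uniformly from $\{0,\dots,2H-1\}$ and start a new rollout at $s_0\sim p_0$. Let $x^\circ$ be the first pair with $\hat\delta_j<0$ at which $j\ge m$ or $\sum_{l\le j}(\hat\delta_l)_->\rho$. If there is none, let $x^\circ=\bot$.
> 4. *The update.* Give the learner the loss $\ell_t(f)=f(x^-)-f(x^+)+\frac1{2K}f(x^\circ)$.
>
> **Output:** $\hat\pi=\pi_{Q_t}$ for a uniformly random $t$.

For a parametric function $Q_\theta$, a gradient step on $\ell_t$ with step size $a$ is
$$\theta\leftarrow\theta+a\Big[\nabla Q_\theta(x^+)-\nabla Q_\theta(x^-)-\tfrac1{2K}\nabla Q_\theta(x^\circ)\Big].\tag{2}$$
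Each nonzero term is a positive multiple of $\operatorname{sign}(\hat\delta)\nabla Q_\theta$. This is the one-step Q-learning update for the absolute loss, or equivalently the usual update with weight $1/|\hat\delta|$. The target is never differentiated.

### 3.3 The Error Bound

Define the learner's average regret against $Q^*$ by
$$R_n=\frac1n\,\mathbb E\sum_{t=1}^n\big[\ell_t(Q_t)-\ell_t(Q^*)\big].$$

**Theorem 3.1.** *Under Assumption 1, for any learner with $|Q_t|\le B$, Algorithm 1 satisfies*
$$J^*-\mathbb EJ(\hat\pi)\le\frac{4BH}{\rho}\Big[2KR_n+4K(H\nu+\beta)+15BH\eta\Big]+8BH\,\omega(2\rho).\tag{3}$$

The theorem is the average over rounds of an inequality that holds at every function, however it was produced. All proofs are in the Appendix.

**Lemma 3.2.** *Under Assumption 1, let $\ell$ be the loss generated by one round at any fixed $Q$ with $|Q|\le B$. Then $J^*-J(\pi_Q)$ is at most the right side of (3), with $R_n$ replaced by $\mathbb E[\ell(Q)-\ell(Q^*)]$.*

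When the error terms vanish, the lemma says that the expected update points toward $Q^*$ whenever the greedy policy is suboptimal.

The reason is that, along a greedy rollout, $Q-Q^*$ drifts upward by at least the TD error. Step 2 therefore moves value from a pair that is more overestimated, in expectation, to one that is less so. This removes positive TD errors on the log, and so makes $Q$ nearly an upper bound on $Q^*$ along covered policies. Lowering $Q$ there is safe. If the greedy policy leaves $\mathcal G$ at a state that is not $2\rho$-ambiguous, the item it chose is overestimated by about $2\rho$ or more. Step 3 stops before more than $\rho$ of this surplus has been spent.

## 4 INSTANTIATIONS OF PAIRED DYNA-Q

### 4.1 Linear Functions and Wide Networks

Let $\|\phi(x)\|\le1$, and consider two models.

- *Linear:* $Q_\theta=\langle\theta,\phi\rangle$, initialized at $\theta_1=0$.
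- *Two-layer, of width $w$:* $Q_\theta=w^{-1/2}\sum_{l=1}^wc_l\,\psi(\langle\theta^{(l)},\phi\rangle)$, with fixed signs $c_l$ and $|\psi'|,|\psi''|\le1$. Units are initialized in identical pairs with opposite signs, so $Q_{\theta_1}=0$.

We run (2) with $a=B/(3\sqrt n)$ and project onto the ball of radius $B$ around $\theta_1$.

**Corollary 4.1.** *Suppose some $\theta^\circ$ in this ball has $\|Q_{\theta^\circ}-Q^*\|_\infty\le\xi$. Then*
$$R_n\le 3B/\sqrt n+3\xi+6B^2/\sqrt w,$$
*where the last term is absent for the linear model. Suppose also that $M=P$, that Assumption 1 holds with $\zeta=0$, and that $\xi\le B/\sqrt n$. With $k\ge H^2n$ draws per TD error and, for the network, $w\ge B^2n$,*
$$J^*-\mathbb EJ(\hat\pi)\le\frac{128KB^2H}{\rho\sqrt n}+8BH\,\omega(2\rho).$$

If $\omega(g)=0$ for some $g\le1$, the choice $\rho=g/2$ gives expected suboptimality $\varepsilon$ from
$$n=O\!\left(\frac{K^2B^4H^2}{g^2\varepsilon^2}\right)$$
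logged pairs. If all policies are covered, $\rho=B$ gives $n=O(K^2B^2H^2/\varepsilon^2)$, with no margin.

The algorithm makes $O(Hkn)$ simulator calls, each followed by one maximization over items. Its running time is therefore polynomial in $n$, $H$, the number of items and the size of the model.

### 4.2 Arbitrary Q-value Networks

Lemma 3.2 also applies to networks far from initialization. Suppose the expected direction in (2) has norm at most $\epsilon_0$ at $\theta$, and $Q^*$ is uniformly within $\xi$ of $Q_\theta+\langle\nabla Q_\theta,h\rangle$ for some vector $h$. Then $\mathbb E[\ell(Q_\theta)-\ell(Q^*)]\le\epsilon_0\|h\|+3\xi$. Up to the error terms in (3), a stationary point is thus optimal whenever its tangent model contains $Q^*$.

Global guarantees follow from other learners. Let $\mathcal F$ be any class of $[0,1]$-valued functions, such as all networks of a given architecture. Its Rademacher complexity is
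$$\mathfrak R_N=\sup_{x_1,\dots,x_N}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1N\sum_l\epsilon_lf(x_l)\Big|,$$
where the $\epsilon_l$ are independent uniform signs. A *supervised oracle* minimizes a weighted absolute loss over $\mathcal F$ on a finite data set with labels in $\{0,1\}$.

**Corollary 4.2.** *Let $Q^*\in\mathcal F$ and $B=1$.*

*(a) If $\mathcal F$ is finite, exponential weights achieves $R_n\le3\sqrt{\ln|\mathcal F|/(2n)}$.*

*(b) Suppose $M=P$ and a session log covers all policies with $\zeta=0$. Let $n\ge9K$, and choose $N$ with $\mathfrak R_N\le n^{-3/2}/10$. There is a learner that repeats Steps 2 and 3 $N$ times per round, uses $N$ further logged pairs, makes $O(n^2\sqrt K)$ oracle calls, and achieves $R_n\le8\sqrt{K/n}$. With $\rho=1$,*
$$J^*-\mathbb EJ(\hat\pi)\le64HK^{3/2}/\sqrt n+16KH^2\nu.$$

Part (b) puts no restriction on depth or feature learning. The oracle only fits fixed labels.

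### 4.3 A Learned World Model

Now let $M$ be fitted on data separate from the pairs used in Algorithm 1.

**Corollary 4.3.** *Let Assumption 1 hold with $\zeta=0$, and let $\mu(e)\le\xi_M$. Then $\eta\le K\xi_M$. Moreover:*

*(a) If a session log covers all policies, then $\beta\le4HK\xi_M$.*

*(b) For any $\mathcal G$, suppose that at each pair either $e(x)\le\xi_M$ or $M$ ends the session with zero reward. Then $\beta\le2H\xi_M$.*

For example, maximum likelihood on $N$ transitions, over a finite model class containing $P$, gives $\mu(e)=O(\sqrt{\ln(|\mathcal M|/p)/N})$ with probability $1-p$ [1]. In case (a), fitting this model and running Algorithm 1 is then a fully offline method, and (3) bounds its suboptimality on real customers. Case (b) describes a model that halts where it is unsure, as in [12].

## 5 ANALYSIS

### 5.1 The Selection Rule Matters

Consider ordinary Q-learning with weight $\alpha<1$ on logged sessions and weight $1-\alpha$ on greedy sessions from an exact simulator.

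At the initial state $s_0$, item 1 pays $1$ and ends the session, while item 2 pays $0$ and leads to $s_1$. At $s_1$ the two items pay $1-g$ and $0$, and the session ends. The log is generated by $\pi^*$. Take the one-parameter affine class
$$Q_\theta(s_0,\cdot)=(1-2\theta,\ 1-g-\theta),\qquad Q_\theta(s_1,\cdot)=\big((1-g)(1-\theta/g),\ 0\big),$$
which contains $Q^*$ at $\theta=0$.

For $\theta>g$, the greedy policy chooses item 2 twice and earns nothing. The expected update there is $-4\alpha\theta+(1-\alpha)(1-g-\theta)$. It has a stable zero at $(1-\alpha)(1-g)/(1+3\alpha)$, which exceeds $g$ when $g$ is small. So every such mixture can converge to the worst policy, despite realizability, an optimal log and an exact simulator.

### 5.2 The Margin Is Necessary

**Theorem 5.1.** *For each $g\in(0,1/4]$ there is a family of problems with $H=2$, deterministic outcomes and common features $\|\phi\|\le1$, with the following properties. In each problem $Q^*$ is linear with norm at most $3$, the log covers $\pi^*$ with $K=1$ and $\zeta=0$, and $\pi^*$ wins by at least $g$ at every state. Any algorithm that uses at most $1/(20g^2)$ logged pairs and simulator calls in total has expected suboptimality above $1/2$ on some problem.*

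With deterministic outcomes, one draw gives $\nu=0$. Algorithm 1 then uses $O(1/g^2)$ logged pairs and simulator calls for fixed $K,B,H,\varepsilon$, which matches this bound.

## 6 RELATED WORK

*Convergence of Q-learning.* Guarantees for linear and wide neural Q-learning commonly assume that the sampling distribution dominates the greedy one in a spectral sense [3, 16, 24]. Mehta and Meyn [15] show that representing $Q^*$ does not ensure a unique fixed point. Emphatic TD [21] stabilizes policy evaluation by weighting the successors of updated states. Our pairing has a similar purpose, but applies to control and is driven by the signs of the TD errors.

*Offline learning with $Q^*$-realizability.* Lower bounds for learning from logs alone appear in [7, 10, 14]. Xie and Jiang [23] avoid them through a stronger notion of coverage and a tournament over the class. Under single-policy coverage, Chen and Jiang [4] and Liu, Snyder and Wei [14] use action gaps, together with further structure such as realizable density ratios or completeness. The latter also prove an inverse-square lower bound in the gap, without a simulator.

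*Simulators and online access.* The closest results are those of Mhammedi, Foster and Rakhlin [17]. With resets, $Q^*$-realizability and coverability, they obtain polynomial sample complexity by a computationally inefficient algorithm. Their efficient algorithm needs the stronger condition of pushforward coverability. The preprint [27] gives sample bounds for finite classes when a simulator is queried at logged pairs. Hybrid Q-learning [19] is oracle-efficient but assumes Bellman completeness. Li et al. [13] need no log for a linear $Q^*$, but require a gap at every state and depend polynomially on the dimension.

*Ideas we build on.* Treating $Q^*$ as the least solution of the Bellman inequalities, with constraints sampled along an optimal policy, comes from approximate linear programming [6]. Multi-step forms of these inequalities are used in [8]. COMBO [25] raises values on logged data and lowers them on model rollouts. Our loss has that shape, and the guarantee comes from the stopping rules that choose the pairs. Cheng et al. [5] reduce reinforcement learning to no-regret learning through a saddle point problem, which also needs a class of occupancy measures.

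## 7 CONCLUSION

A simulator and a log that covers the near-optimal policies reduce policy learning to online learning of $Q^*$, and the reduction can be carried out with Q-learning updates alone. This establishes a form of the claim behind Pseudo Dyna-Q, for a different rule of selecting updates.

The guarantee is for a random iterate, and $K$ may be large when states are long histories. Logged feedback enters only through the world model, whose error remains in the bound. Under partial coverage the model must also avoid optimism outside the log. Whether that last condition can be removed efficiently is open.

## APPENDIX

### A Proof of Lemma 3.2 and Theorem 3.1

Fix $Q$, and put $\Delta=Q-Q^*$ and $D=V_Q-V^*$. The definitions give
$$\mathbb E_M[D(s')\mid x]=\Delta(x)+\delta(x)-b(x)\quad\text{for every pair }x,\tag{4}$$
$$\Delta(x)=D(s)+\operatorname{gap}(x)\quad\text{for }x=(s,\pi_Q(s)).\tag{5}$$

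For the analysis, continue each rollout to the end of its session, with an estimate $\hat\delta_j$ at every pair. After the end, put $x_j=\bot$ and $\hat\delta_j=0$. The history at time $j$ consists of $m$, the pairs $x_0,\dots,x_j$ and the estimates $\hat\delta_0,\dots,\hat\delta_j$.

Given this history, the next outcome has law $M(x_j)$. Gaps are nonnegative, so for stopping times $j_1\le j_2\le H$, equations (4) and (5) telescope to
$$\mathbb E[\Delta(x_{j_2})-\Delta(x_{j_1})]\ge\mathbb E\sum_{j_1\le j<j_2}(\delta-b)(x_j).\tag{6}$$
On either rollout we also have
$$\mathbb E\sum_j|\hat\delta_j-\delta(x_j)|\le H\nu,\qquad\mathbb E\sum_jb_+(x_j)\le\beta.\tag{7}$$

Let $L_1=\mathbb E[\Delta(x^-)-\Delta(x^+)]$ and $L_2=\mathbb E\Delta(x^\circ)$. Then $2K\,\mathbb E[\ell(Q)-\ell(Q^*)]=2KL_1+L_2$.

**Part 1: the paired update.** On the rollout from the logged pair, apply (6) with $j_1=0$. Take $j_2=0$ if $\hat\delta_0\le0$, and otherwise let $j_2$ be the index of $x^-$. In both cases $\sum_{j<j_2}\hat\delta_j\ge(\hat\delta_0)_+$. Jensen's inequality gives $\mathbb E(\hat\delta_0)_+\ge\mu(\delta_+)$, so by (7),
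$$\mu(\delta_+)\le L_1+H\nu+\beta.\tag{8}$$

**Part 2: little underestimation along covered policies.** Let $\pi$ be a $\mathcal G$-policy. Couple its sessions in $P$ and $M$ maximally at each step until they differ. They differ with probability at most $d^\pi(e)\le\eta$. Hence its visit counts in $M$ satisfy $d_M^\pi(f)\le d^\pi(f)+H\eta\|f\|_\infty$ for all $f\ge0$.

We have $\delta_+\le3B$, $b_-\le2e$ and $\zeta\le\eta$. Assumption 1 therefore gives $d_M^\pi(\delta_+)\le K\mu(\delta_+)+6BH\eta$ and $d_M^\pi(b_-)\le4H\eta$. Thus
$$d_M^\pi(\delta_++b_-)\le W:=K\mu(\delta_+)+10BH\eta.\tag{9}$$

From now on we consider the rollout from $p_0$. Let $\sigma$ be the first $j$ with $x_j\notin\mathcal G$, where $\bot\notin\mathcal G$. Call a random index $u\le\sigma$ a *switching time* if the event $\{u=j\}$ is determined by $s_j$ and the history before time $j$. The index $\sigma$ is one, because $\pi_Q$ is deterministic.

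Following $\pi_Q$ before $u$ and $\pi^*$ from $u$ on defines a $\mathcal G$-policy $\pi_u$. It treats $m$ and the estimates as private randomness.

Every state satisfies $D(s)\ge\Delta(s,\pi^*(s))$. Iterating this inequality with (4) gives
$$D(s)\ge-\mathbb E_M^{\pi^*}\Big[\sum_j(\delta_++b_-)(x_j)\,\Big|\,s_0=s\Big].$$
Apply this at $s_u$, and apply (9) to $\pi_u$. For every switching time we obtain
$$\mathbb E\Big[D(s_u)-\sum_{j<u}b_-(x_j)\Big]\ge-W.\tag{10}$$

The policy $\pi_\sigma$ visits $s_\sigma$. So the coupling also gives
$$\Pr\big(x_\sigma\ne\bot,\ \operatorname{gap}(x_\sigma)<2\rho\big)\le\omega':=\omega(2\rho)+\eta.\tag{11}$$

**Part 3: the simulated customer.** Let $\kappa$ be the first $j$ at which $x_j=\bot$ or $\sum_{l\le j}(\hat\delta_l)_->\rho$. Let $\tau$ be the smaller of $\kappa$ and the first $j\ge m$ with $\hat\delta_j<0$. Then $x^\circ=x_\tau$, and $u=\min(\tau+1,\sigma)$ is a switching time. Write
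$$\Delta(x_\tau)=\mathbf 1_{\tau<\sigma}\Delta(x_\tau)+\mathbf 1_{\sigma\le\tau}\Delta(x_\sigma)+\big[\Delta(x_{\max(\sigma,\tau)})-\Delta(x_\sigma)\big].$$
We treat the three terms in turn. Let $E=\{\sigma\le\tau,\ x_\sigma\neq\bot\}$.

- By (4), the first term has the same mean as $\mathbf 1_{\tau<\sigma}[D(s_u)-\delta(x_\tau)+b(x_\tau)]$. On this event, $\hat\delta_\tau<0$ and $\tau<u$.
- By (5), the second term equals $\mathbf 1_{\sigma\le\tau}D(s_u)+\mathbf 1_E\operatorname{gap}(x_\sigma)$.
- By (6), the third term has mean at least $\mathbb E\sum_{\sigma\le j<\tau}(\delta-b)(x_j)$. This sum is empty outside $E$. On $E$ we have $\sum_{\sigma\le j<\tau}\hat\delta_j\ge-\rho$, because $\tau\le\kappa$.

The first and third terms occur on disjoint events, so replacing $\delta$ by its estimates costs at most $H\nu$ in total. Adding the terms and using (7) and (10),
$$L_2\ge\mathbb E\big[\mathbf 1_{\tau<\sigma}(\hat\delta_\tau)_-\big]+\mathbb E\big[\mathbf 1_E(\operatorname{gap}(x_\sigma)-\rho)\big]-W-H\nu-\beta.\tag{12}$$

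Now define three quantities that do not depend on $m$:
$$v=\min(\kappa+1,\sigma),\qquad A=\mathbb E\sum_{j<v}(\hat\delta_j)_-,\qquad p=\Pr(\sigma\le\kappa,\ x_\sigma\ne\bot).$$

If $j<v$ and $\hat\delta_j<0$, then $m=j$ forces $\tau=j<\sigma$. Since $m$ is independent of the continued rollout, the first term of (12) is at least $A/(2H)$.

If $m\ge H$, then $\tau=\kappa$. Hence $\Pr(E)\ge p/2$, and by (11) the second term of (12) is at least $\rho p/2-2\rho\omega'$. Therefore
$$A+\rho p\le2H\big[L_2+W+H\nu+\beta+2\rho\omega'\big].\tag{13}$$

**Part 4: the value of the greedy policy.** Given the history at time $j$, the mean of $r_j+V_Q(s_{j+1})$ is $V_Q(s_j)+\delta(x_j)$. The event $\{j<v\}$ is determined by that history. Telescoping gives
$$\mathbb E\sum_{j<v}r_j=\mathbb EV_Q(s_0)+\mathbb E\sum_{j<v}\delta(x_j)-\mathbb EV_Q(s_v).$$
By (10) with $u=0$, the first term on the right is at least $J^*-W$. By (7), the second is at least $-A-H\nu$.

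For the third, suppose $s_v\ne\bot$. Then either $\sigma\le\kappa$ and $x_\sigma\ne\bot$, or $\kappa<\sigma$ and $\sum_{j<v}(\hat\delta_j)_->\rho$. Markov's inequality gives $\mathbb EV_Q(s_v)\le B(p+A/\rho)$.

Rewards are nonnegative, so $J(\pi_Q)$ is at least the expected reward collected in $P$ before the first exit from $\mathcal G$. By the coupling for $\pi_\sigma$, this is at least the same quantity in $M$ minus $H\eta$. Since $v\le\sigma$ and $\rho\le B$, we conclude that
$$J^*-J(\pi_Q)\le\frac{2B}{\rho}(A+\rho p)+W+H\nu+H\eta.\tag{14}$$

**Part 5: conclusion.** Put $\Lambda=4BH/\rho$, which is at least $4$. Equations (13) and (14) give
$$J^*-J(\pi_Q)\le\Lambda\Big[L_2+\tfrac54W+\tfrac54H\nu+\beta+2\rho\omega'+\tfrac14H\eta\Big].$$
By (8) and (9), $\frac54W\le2K(L_1+H\nu+\beta)+\frac{25}2BH\eta$. Using $K,B,H\ge1$ and $\rho\le B$,
$$J^*-J(\pi_Q)\le\Lambda\big[2KL_1+L_2+4K(H\nu+\beta)+15BH\eta+2\rho\,\omega(2\rho)\big].$$
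This is Lemma 3.2.

In Algorithm 1, the draws of round $t$ are fresh given $Q_t$. Applying the lemma conditionally on $Q_t$ and averaging over $t$ proves Theorem 3.1. ∎

### B Proofs for Section 4

**Corollary 4.1.** Both models have $\|\nabla Q_\theta(x)\|\le1$ and $Q_{\theta_1}=0$, so $|Q_\theta|\le B$ on the ball. The coefficients of $\ell_t$ have absolute sum at most $3$. Hence $G_t=\nabla_\theta\ell_t(Q_{\theta_t})$ has norm at most $3$.

Projection does not increase the distance to $\theta^\circ$, so
$$\|\theta_{t+1}-\theta^\circ\|^2\le\|\theta_t-\theta^\circ\|^2-2a\langle G_t,\theta_t-\theta^\circ\rangle+9a^2.$$
Summing gives $\sum_t\langle G_t,\theta_t-\theta^\circ\rangle\le3B\sqrt n$.

The Hessian of the network is block diagonal with norm at most $w^{-1/2}$. Its linearization error between two points of the ball is therefore at most $2B^2/\sqrt w$. The linear model has no such error. Thus
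$$\ell_t(Q_{\theta_t})-\ell_t(Q^*)\le\langle G_t,\theta_t-\theta^\circ\rangle+6B^2/\sqrt w+3\xi,$$
which proves the regret bound. Under the further conditions, $R_n\le12B/\sqrt n$, $H\nu\le2B/\sqrt n$ and $\beta=\eta=0$. Substituting these in (3) gives the second claim. ∎

**Corollary 4.2(a).** Let $Q_t$ be the exponentially weighted average of $\mathcal F$. The losses are linear and take values in $[-1,2]$. For losses in an interval of length $3$, the regret is at most $3\sqrt{n\ln|\mathcal F|/2}$ [18, Theorem 2.2]. ∎

**Corollary 4.2(b).** A rollout from a session log is the final part of a session that follows the logging policy up to a random step and then switches. Since all policies are covered, its visit counts are at most $K\mu$.

Let $\bar\ell_t$ be the conditional mean of $\ell_t$ given $Q_t$. It is a signed measure on pairs with total mass at most $3$, and its density with respect to $\mu$ is at most $3K$ in absolute value. By Cauchy–Schwarz, $|\bar\ell_t(f)|\le G\|f\|_\mu$, where $G=3\sqrt K$ and $\|f\|_\mu^2=\mu(f^2)$.

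Put $\lambda=G\sqrt n$, so that $\lambda\le n$. Let $f_t$ minimize
$$\Phi_t(f)=\sum_{l<t}\bar\ell_l(f)+\lambda\|f\|_\mu^2$$
over the closed convex hull of $\mathcal F$ in $L^2(\mu)$. On this set, $\Phi_t(f)-\Phi_t(f_t)\ge\lambda\|f-f_t\|_\mu^2$. Applying this at times $t$ and $t+1$ gives $\|f_t-f_{t+1}\|_\mu\le G/(2\lambda)$.

The identity $\bar\ell_t(f_{t+1})=\Phi_{t+1}(f_{t+1})-\Phi_t(f_{t+1})$ and the minimality of $f_t$ telescope to
$$\sum_t\bar\ell_t(f_{t+1})\le\Phi_{n+1}(f_{n+1})\le\sum_t\bar\ell_t(Q^*)+\lambda.$$
Therefore
$$\sum_t\bar\ell_t(f_t-Q^*)\le\lambda+\frac{nG^2}{2\lambda}=\tfrac32G\sqrt n.\tag{15}$$

The learner approximates $f_t$. It forms $\hat\Phi_t$ by replacing each $\bar\ell_l$ with the average of the $N$ losses of round $l$, and $\mu$ with the empirical law of the $N$ further logged pairs. Put $\epsilon_1=n^{-3/2}/10$, and let $Q_t$ minimize $\hat\Phi_t$ over the convex hull to accuracy $n\epsilon_1$.

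Taking the convex hull does not change Rademacher complexity. By symmetrization, each averaged loss has expected uniform error at most $6\epsilon_1$. By symmetrization and contraction, the squared norm has expected uniform error at most $8\epsilon_1$. Hence $\mathbb E\sup|\hat\Phi_t-\Phi_t|\le14n\epsilon_1$, and
$$\mathbb E\|Q_t-f_t\|_\mu^2\le29n\epsilon_1/\lambda\le1/n.$$
Together with (15), this gives $R_n\le\frac52G/\sqrt n\le8\sqrt{K/n}$. Repeating the draws within a round does not change the mean loss, so (3) applies.

It remains to compute $Q_t$. After $L$ steps, Frank–Wolfe has error at most $2C_\Phi/(L+2)$, where $C_\Phi$ is the curvature constant [9, Theorem 1]. Here $C_\Phi\le2\lambda$, so $L=O(n\sqrt K)$ steps per round suffice. Each step minimizes a signed weighted sum of values $f(x)$ over $\mathcal F$. This is one oracle call, because $f=|f-0|$ and $-f=|f-1|-1$. ∎

**Corollary 4.3.** The bound on $\eta$ follows from (1).

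For (a), take any policy and either start in (1). As in the preceding proof, its visit counts in $P$ are at most $K\mu$. The expected sum of $e$ in $P$ is then at most $K\xi_M$, and so is the probability that coupled rollouts in $P$ and $M$ differ. The expected sum of $e$ in $M$ is thus at most $(1+H)K\xi_M$. Since $b_+\le2e$, we get $\beta\le4HK\xi_M$.

For (b), a pair at which $M$ halts has $b=-Q^*\le0$, and every other pair has $b\le2\xi_M$. ∎

### C Proof of Theorem 5.1

Let $N=\lfloor g^{-2}\rfloor$, so $N\ge16$. There are $N$ items, $N$ equally likely initial states $c$, and one further state $z$. Draw hidden items $i_c$ and $i_z$ independently and uniformly.

At $c$, item $i_c$ pays $1$ and ends the session. Every other item pays $0$ and leads to $z$. At $z$, item $i_z$ pays $1-g$, the others pay $0$, and the session ends. Then $J^*=1$ and
$$Q^*(c,i)=1-g+g\mathbf 1_{i=i_c},\qquad Q^*(z,i)=(1-g)\mathbf 1_{i=i_z}.$$
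The optimal item wins by at least $g$ everywhere. Let $\mu$ be uniform on the pairs $(c,i_c)$, so that $d^{\pi^*}=\mu$.

Take orthonormal vectors $y_0$, $y_{c,i}$ and $y_{z,i}$. Put $\phi(c,i)=(y_0+y_{c,i})/\sqrt2$ and $\phi(z,i)=y_{z,i}$. Then $Q^*=\langle\theta^*,\phi\rangle$ for
$$\theta^*=\sqrt2(1-g)y_0+\sqrt2\,g\sum_cy_{c,i_c}+(1-g)y_{z,i_z},$$
and $\|\theta^*\|^2\le2+2g^2N+1\le5$.

Suppose an algorithm uses at most $q=\lfloor1/(20g^2)\rfloor\le N/10$ logged pairs and calls. It obtains information about at most $q$ of the items $i_c$. At any other initial state, its policy chooses $i_c$ with probability $1/N$.

The log never visits $z$, so the algorithm finds $i_z$ with probability at most $q/N$. If it does not, $i_z$ remains uniform among at least $N-q$ items. The expected value of its policy is therefore at most
$$\frac qN+\frac1N+\frac qN+\frac1{N-q}<\frac12.$$
This is an average over the hidden items, so some choice of them gives expected suboptimality above $1/2$. ∎
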